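\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\CG}{\mathscr{C}}
\newcommand{\mcP}{\mathcal{P}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\veps}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Prob}{Prob}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\relint}{relint}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{\bf Intrinsic volumes determine the average\\ matrix-vector complexity of convex feasibility}
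\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, for every regular cone $C\subseteq\IR^n$, how many matrix-vector products are needed to decide the homogeneous convex feasibility problem for a Gaussian matrix $A\in\IR^{m\times n}$. Whenever both answers have probability at least $1/3$, this number equals $m\,V_{n-m}(C)^2$ up to universal constants, where $V_j(C)$ are the intrinsic volumes of~$C$. The lower bound holds for all adaptive randomized algorithms. The upper bound shows that for every self-dual cone and every~$m$, $O(\veps^{-3})$ products give the right answer with probability $1-\veps$, although the condition number at the phase transition is at least of order~$\sqrt n$. In particular, the feasibility of random second-order and semidefinite programs can be decided in linear time with any fixed error probability. The proofs follow the Gaussian surface measure of the set of ill-posed inputs along a random sequence of sections and projections of the cone.
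\end{abstract}

\section{Introduction}

How hard is a typical convex program? The usual approach to this question, proposed by Smale~\cite{Sm}, is to bound the cost of an algorithm by a condition number and then to study the condition number of a random input. Amelunxen and B\"urgisser~\cite{AB} carried out the second step for arbitrary cones. This approach yields only upper bounds. It does not say whether the condition number reflects the true cost, or which cones are harder than others.

In this paper we determine the cost itself, for each individual cone, when the input matrix is accessed through products with vectors. This is the access that first-order and Krylov methods have.

Let $C\subseteq\IR^n$ be a \emph{regular cone}: closed, convex, pointed (that is, $C\cap-C=\{0\}$), and with nonempty interior. Let $\breve C=\{z\mid \ip zx\le0 \text{ for all }x\in C\}$ be its polar. For $A\in\IR^{m\times n}$, $1\le m<n$, the \emph{homogeneous convex feasibility problem} asks which of the following systems is solvable:
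\begin{align}
 & Ax=0,\quad x\in\breve C\setminus0, \tag{P}\label{eq:P}\\
 & A^T\eta\in C,\quad \eta\in\IR^m\setminus0. \tag{D}\label{eq:D}
\end{align}
Inputs for which both are solvable are called \emph{ill-posed}. Throughout, $A$ is a standard Gaussian matrix, so that almost surely exactly one system is solvable. We write $a\lesssim b$ if $a\le cb$ with a universal constant $c>0$, and $a\asymp b$ if $a\lesssim b\lesssim a$. No constant depends on the cone or on the dimensions.

\subsection{Matrix-vector complexity}

\begin{definition}
A \emph{$t$-query algorithm} knows $C$ and $m$, may use randomness and unlimited computation, and sees $A$ only through at most $t$ adaptively chosen products $Ax$ or $A^T\eta$. We denote by $\err_t(C,m)$ the infimum, over all such algorithms, of the probability of deciding wrongly whether \eqref{eq:P} is solvable.
\end{definition}

Thus $\err_0(C,m)$ is the probability of the less likely answer, and $\err_m(C,m)=0$. By~\cite{ALMT}, $\err_0$ is small unless $m$ lies in a window around the statistical dimension of~$\breve C$. Far from this window the input is also well conditioned with high probability, cf.~\cite{AL}.

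Inside the window this fails. The \emph{Grassmann condition number} $\CG(A)$ is the reciprocal of the distance $\|\Pi_W-\Pi_{W'}\|$ from the row space $W$ of $A$ to the nearest ill-posed subspace~$W'$. It is shown in \cite[Thm.~1.2]{AB} that
\begin{equation}\label{eq:AB}
 \Prob[\CG(A)>a]<6\sqrt{m(n-m)}/a\qquad\text{for } a>n^{3/2},\ n\ge3 .
\end{equation}
On the other hand, if $\err_0\ge1/3$, then concentration of measure on the Grassmann manifold gives $\CG(A)\gtrsim\sqrt n$ with probability at least $1/2$. Iteration bounds that are polynomial in the condition number, such as~\cite{EF}, therefore grow with the dimension.

Lower bounds on the number of products are known for linear regression and linear systems~\cite{BHSW,DEM} and for linear separability~\cite{KS}. These concern the computation of a solution in the worst case. For estimation problems with Gaussian data, \cite{CMW} identifies the best first-order method with a fixed number of iterations. We know of no earlier result that determines the average cost of deciding feasibility over a prescribed cone.

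\subsection{Intrinsic volumes}

Let $K\subseteq\IR^n$ be a closed convex cone, $\Pi_K$ the nearest point map onto~$K$, and $g$ a standard Gaussian vector. If $K$ is polyhedral, let $\bV$ be the dimension of the face that contains $\Pi_K(g)$ in its relative interior. The \emph{intrinsic volumes} are $V_j(K):=\Prob[\bV=j]$. They extend continuously to all closed convex cones and satisfy $V_j(\breve K)=V_{n-j}(K)$, see \cite[Sec.~6.5]{SW}. In general, $\bV$ denotes a random variable with the distribution $(V_j(K))_j$. We put
\[
 \delta(K):=\IE\bV,\quad \tau(K)^2:=\Var\bV,\quad s(K):=\frac1{\max_jV_j(K)},\quad \mu(K):=\IE\,\Pi_K(g),
\]
and call $s(K)$ the \emph{spread} of~$K$. We write $P_j(K)$ for the probability that the kernel of a Gaussian matrix with $j$ rows meets $K\setminus0$.

\subsection{Main results I: matching bounds}

Our main theorem expresses the complexity through a single intrinsic volume.

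\begin{thm}\label{thm:main}
Let $C\subseteq\IR^n$ be a regular cone, $1\le m<n$, and $\Lambda:=m\,V_{n-m}(C)^2$. Then, with a universal constant $c$, we have for all $t\ge1$
\[
 \err_0(C,m)-c\Big(\frac t\Lambda\Big)^{1/3}\;\le\;\err_t(C,m)\;\le\;c\Big(\frac\Lambda t\Big)^{1/3}.
\]
\end{thm}

So far fewer than $\Lambda$ products are hardly better than none, and far more than $\Lambda$ products almost always suffice.

\begin{corollary}\label{cor:main}
\begin{enumerate}
\item If $\err_0(C,m)\ge1/3$, then the least $t$ with $\err_t(C,m)\le1/10$ satisfies
\[ t\;\asymp\; m\,V_{n-m}(C)^2\;\asymp\; m/\tau(C)^2 . \]
\item If $C$ is self-dual, i.e., $\breve C=-C$, then $\err_t(C,m)\lesssim t^{-1/3}$ for all $m$ and $t\ge1$.
\end{enumerate}
\end{corollary}

\begin{proof}
(1) We will see in \eqref{eq:q0} that $\err_0\lesssim\Lambda^{1/3}$. Hence $\Lambda\gtrsim1$, and Theorem~\ref{thm:main} gives $t\asymp\Lambda$. By Lemma~\ref{le:spread}, $V_{n-m}(C)\asymp1/s(C)\asymp1/\tau(C)$.

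(2) Proposition~\ref{pro:facts} and Lemma~\ref{le:spread} give $s(C)\gtrsim\sqrt n$, so $\Lambda\lesssim1$.
\end{proof}

\begin{remark}
\begin{enumerate}
\item For polyhedral $C$, the number $\Lambda$ is, up to a constant factor, the \emph{square of the Gaussian surface area of the set of ill-posed inputs} (Proposition~\ref{pro:surf}). Accordingly, $V_{n-m}(C)$ is the intrinsic volume in the linear term of the tube formula \cite[Thm.~1.5]{AB}.
\item Every complexity between $1$ and $m$ occurs, even for $n=2m$. Let $1\le k\le m$ and let $C$ be a regular cone close to $\IR^{m-k}\times\IR_+^{2k}\times\{0\}^{m-k}$. Then $\err_0$ is close to $1/2$ and $V_m(C)$ is close to $\binom{2k}k4^{-k}$. So the complexity is of order $m/k$.
\item The inhomogeneous problem $Ax=b$, $x\in Q$, for a convex body $Q$ and Gaussian $(A,b)$, is covered by taking for $\breve C$ the cone over $Q\times\{1\}$.
\item The algorithms return an answer, but no solution of \eqref{eq:P} or \eqref{eq:D}. We do not claim that the exponents $1/3$ are optimal.
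\end{enumerate}
\end{remark}

\subsection{Main results II: the effect of one query}\label{se:step}

The proof rests on the observation that a query turns the problem into another one of the same kind. Let $K$ be a pointed closed convex cone and $v$ a unit vector. Two products yield
\[
 \rho:=\|Av\|,\qquad u:=Av/\rho,\qquad r:=A^Tu=\rho v+g .
\]
Put $G:=A-ur^T$. By orthogonal invariance, $u$, $\rho$ and $g$ are independent, $\rho$ has the distribution $\chi_m$, and $g$ is standard Gaussian in~$v^\perp$. Moreover $Gv=0$, and given $(u,r)$ the map $G\colon v^\perp\to u^\perp$ is standard Gaussian. The projection $\Pi_{v^\perp}$ maps $r^\perp$ bijectively onto $v^\perp$. Therefore $K_r:=\Pi_{v^\perp}(K\cap r^\perp)$ is a pointed closed convex cone, and
\begin{equation}\label{eq:reduce}
 \ker A\cap K\ne\{0\}\iff\ker G\cap K_r\ne\{0\}.
\end{equation}
Thus $h(r):=P_{m-1}(K_r)$ is the conditional probability of solvability, and its variance measures what the query has revealed. We write $\bar\chi_m\asymp\sqrt m$ for the mean of~$\chi_m$. The next theorem contains all the geometry that we need.

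\begin{thm}\label{thm:step}
Let $K\subseteq\IR^n$ be a pointed closed convex cone, $2\le m<n$, and $v$ a unit vector. Put $I:=\Var h(r)$ and $q:=\min\{P_m(K),1-P_m(K)\}$.
\begin{enumerate}
\item We have $\bar\chi_{m-1}\,\IE V_{m-1}(K_r)\le\bar\chi_mV_m(K)$.
\item If $\ip{\mu(K)}v>\frac12\|\mu(K)\|$, then $q\lesssim V_m(K)^{2/3}+\big(m\,V_m(K)^2\,I\big)^{1/4}$.
\item If $s(K)<B$, then $I\lesssim B^2/m+\Prob[s(K_r)\ge B]$.
\end{enumerate}
\end{thm}

\subsection{Basic outline for the proofs}

Repeating the step produces cones $\breve C=K_0,K_1,\ldots$ and the martingale $P_{m-i}(K_i)$. Our algorithm always queries the direction of $\mu(K_i)$. By~(1), the expected area of the ill-posed set does not grow. By~(2), as long as the answer is uncertain, each step then contributes a variance of order at least $1/\Lambda$. A bounded martingale can sustain this for only $O(\Lambda)$ steps.

Conversely, by~(3) no query contributes more than this unless the spread grows. An increase of the spread would allow one to distinguish a matrix with $m$ rows from one with slightly more or fewer rows. That task itself takes on the order of $\Lambda$ queries.

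Conditioning a Gaussian matrix on adaptive queries is a standard device, cf.~\cite{Bo,BHSW}. Following a martingale while controlling an auxiliary geometric quantity is in the spirit of Eldan's stochastic localization~\cite{El}. The squared Gaussian surface area appears in~\cite{KOS} as a bound on the degree of approximating polynomials. Such a bound does not by itself limit the number of products.

\subsection{Main results III: running time}

Our algorithm needs neither unlimited computation nor a description of the cone. We count arithmetic operations on real numbers, including square roots and the drawing of Gaussian variables.

\begin{thm}\label{thm:time}
Let $0<\veps\le1/4$ and let $T$ be an integer with $1\le T\le\veps^2m$. There is a randomized algorithm that accesses the regular cone $C$ only through $\Pi_C$ and decides \eqref{eq:P} with error probability $O(\veps)$ whenever $T\ge\veps^{-3}m/s(C)^2$. It uses $2T$ products, $N=\frac nm(T\ln n/\veps)^{O(1)}$ evaluations of $\Pi_C$, and $O(nN)$ further operations.
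\end{thm}

\begin{corollary}
For any fixed error probability and all large $n$, the Gaussian feasibility problems of linear, second-order, and semidefinite programming can be decided with $O(mn)$ operations. Here the eigendecomposition of a symmetric $k\times k$ matrix is counted as $O(k^3)$ operations.
\end{corollary}

\begin{proof}
These cones are self-dual, so $\delta=n/2$, $\tau^2\lesssim n$ and $s\gtrsim\sqrt n$. If $m\le n/4$, the answer ``solvable'' is wrong with probability $O(1/n)$, by \eqref{eq:sandwich} and Chebyshev's inequality. Otherwise apply Theorem~\ref{thm:time} with $T\asymp\veps^{-3}$. One evaluation of $\Pi_C$ costs $O(n^{3/2})$ operations.
\end{proof}

\subsection{Outline of paper}

Sections~\ref{se:gauss} and~\ref{se:cones} collect the facts on Gaussian measure and on intrinsic volumes that we use. In Section~\ref{se:derive} we derive Theorem~\ref{thm:main} from Theorem~\ref{thm:step}. Section~\ref{se:sigma} describes the surface measure of the ill-posed set, and Section~\ref{se:proofstep} uses it to prove Theorem~\ref{thm:step}. Theorem~\ref{thm:time} is proved in the appendix.

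\section{Gaussian preliminaries}\label{se:gauss}

\subsection{Concentration}

We use the Poincar\'e inequality $\Var\vp(g)\le\IE\|\nabla\vp(g)\|^2$. We also use that a $1$-Lipschitz function $\vp$ satisfies
\begin{equation}\label{eq:conc}
 \Prob[\,|\vp(g)-\IE\vp(g)|>a\,]\le2e^{-a^2/2}.
\end{equation}
In particular $k-1\le\bar\chi_k^2\le k$.

\subsection{Divergence theorem and slicing}

Let $\mcP\subseteq\IR^d$ be closed and semialgebraic. Suppose that its boundary is, up to a set of dimension at most $d-2$, a smooth hypersurface $\Sigma$ with $\mcP$ locally on one side of it. Let $\nu$ be the inner unit normal. Let $\sigma$ be the \emph{Gaussian surface measure}, that is, the area measure of $\Sigma$ weighted by the standard Gaussian density. If a smooth vector field $Z$ and its derivative grow at most polynomially, the Gauss--Green theorem \cite[4.5.6]{Fed} gives
\begin{equation}\label{eq:GG}
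 \IE\big[1_\mcP(g)\,(\ip{Z(g)}g-\dv Z(g))\big]=\int_\Sigma\ip Z\nu\,d\sigma .
\end{equation}
For an orthogonal decomposition $\IR^d=L_1\oplus L_2$ and a Borel function $\psi\ge0$, the coarea formula \cite[3.2.22]{Fed} gives
\begin{equation}\label{eq:coarea}
 \int_\Sigma\psi\,\|\Pi_{L_2}\nu\|\,d\sigma=\IE_a\int_{\Sigma\cap(a+L_2)}\psi\,d\sigma_a .
\end{equation}
Here $a$ is standard Gaussian in $L_1$, and $\sigma_a$ is the Gaussian surface measure within the slice $a+L_2\simeq L_2$.

\begin{lemma}\label{le:OU}
Let $\vp\colon\IR^d\to[-1,1]$ be smooth with compact support, and let $(U_a)_{a\ge0}$ be the Ornstein--Uhlenbeck semigroup. Then $\xi:=\int_0^\infty\nabla U_a\vp\,da$ satisfies
\[
 \ip{\xi(g)}g-\dv\xi(g)=\vp(g)-\IE\vp,\qquad\|\xi\|\le\pi/2,\qquad\IE\|\xi\|^2\le\IE\vp^2 .
\]
\end{lemma}

\begin{proof}
The identity holds because the generator of $U_a$ is $\Delta-\ip g\nabla$. Mehler's formula gives $\|\nabla U_a\vp\|\le e^{-a}(1-e^{-2a})^{-1/2}$, and the integral of this bound is~$\pi/2$. If $\vp=\sum_k\vp_k$ is the Hermite expansion, then $\IE\|\xi\|^2=\sum_{k\ge1}\IE\vp_k^2/k$.
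\end{proof}

\section{Background from spherical convex geometry}\label{se:cones}

In this section $K\subseteq\IR^n$ is a pointed closed convex cone, possibly $\{0\}$. We omit $K$ from the notation when no confusion can arise.

\subsection{The distribution of the intrinsic volumes}

\begin{proposition}\label{pro:facts}
\begin{enumerate}
\item $P_j=2(V_{j+1}+V_{j+3}+\cdots)$ for $j\ge0$. If $K\ne\{0\}$, then $V_j\le\frac12$ for all~$j$.
\item $V_j>0$ exactly for $0\le j\le\dim K$, and $V_j^2\ge V_{j-1}V_{j+1}$.
\item $\delta=\IE\|\Pi_K(g)\|^2$ and $\frac43\|\mu\|^2\le\tau^2\le2\|\mu\|^2$. If $K$ is self-dual, then $\tau^2\ge n/6$.
\end{enumerate}
\end{proposition}

Part~(1) consists of the Crofton and Gauss--Bonnet formulas \cite[Sec.~6.5]{SW}. The log-concavity in~(2) appears as a conjecture in~\cite{AB} and was proved by Fu, Ma and Wang \cite[Thm.~1.1 and (2.7)]{FMW}. The formula for $\delta$ is in~\cite{ALMT}. The upper bound on $\tau^2$ is due to Goldstein, Nourdin and Peccati~\cite{GNP}, and the lower bounds to Kabluchko \cite[(1.21)]{Kab}. For the last one, he shows $\tau^2\ge\frac23\operatorname{tr}(M-M^2)$ with $M=\IE[\Pi_K(g)g^T]$, and $M$ is half the identity for self-dual cones.

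By~(1), for $j\ge1$ we have $2V_j=P_{j-1}-P_{j+1}$ and $\Prob[\bV\ge j]=\frac12(P_{j-1}+P_j)$. Since $P_j$ is nonincreasing in~$j$,
\begin{equation}\label{eq:sandwich}
 \Prob[\bV>j]\le P_j\le\Prob[\bV\ge j]\qquad(j\ge0).
\end{equation}

\begin{lemma}\label{le:spread}
\begin{enumerate}
\item $s\asymp1+\tau\asymp1+\|\mu\|$. If $K\ne\{0\}$, then $s\asymp\tau$.
\item $\min\{P_m,1-P_m\}\le s\,V_m\le1$.
\item For $1\le j\le m$ we have $P_{m-j}-P_{m+j}\le2j/s$ and $1-P_{m-j}+P_{m+j}\lesssim(jV_m)^{-4}$.
\item $P_j\gtrsim1$ if $j<\delta$, and $1-P_j\gtrsim1$ if $j>\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $V_{j_0}=1/s$ and $k:=\lceil es\rceil$. The sequence $(V_j)$ is unimodal, so $V_{j_0\pm k}\le1/k\le V_{j_0}/e$. By log-concavity, $V_{j_0\pm i}\le V_{j_0}e^{-\lfloor i/k\rfloor}$ for $i\ge0$. Hence
\begin{equation}\label{eq:fourth}
 \IE(\bV-j_0)^4\lesssim s^4 .
\end{equation}

(1) By \eqref{eq:fourth}, $\tau\lesssim s$, and Chebyshev's inequality gives $s\lesssim1+\tau$. If all $V_j\le\frac12$, then $\tau\gtrsim1$. The comparison with $\|\mu\|$ is Proposition~\ref{pro:facts}(3).

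(2) If $m\ge j_0$, log-concavity gives $V_{m+i}V_{j_0}\le V_mV_{j_0+i}$ for $i\ge0$. Summing over $i$ yields $P_m\le\Prob[\bV\ge m]\le sV_m$. If $m\le j_0$, we get $1-P_m\le sV_m$ in the same way.

(3) The first difference is twice a sum of $j$ intrinsic volumes. By \eqref{eq:sandwich}, the second expression is at most $\Prob[|\bV-m|\ge j]$. Unimodality gives $|m-j_0|\le1/V_m$, and also $s\le1/V_m$. So \eqref{eq:fourth} implies $\IE(\bV-m)^4\lesssim V_m^{-4}$, and Markov's inequality applies.

(4) We may assume $K\ne\{0\}$. Then $D:=\bV-\delta$ has $\IE D^4\lesssim\tau^4$, so $\IE|D|\gtrsim\tau$ by H\"older's inequality. Since $\frac12\IE|D|=\IE\max\{\pm D,0\}\le\tau\Prob[\pm D>0]^{1/2}$, both signs of $D$ have probability $\gtrsim1$. Now use \eqref{eq:sandwich}.
\end{proof}

\subsection{Polyhedral approximation}

\begin{lemma}\label{le:approx}
If $K\ne\{0\}$, then $K$ is the intersection of a decreasing sequence of regular polyhedral cones. Along any decreasing sequence of pointed closed convex cones with intersection $K$, the quantities $P_j$, $V_j$, $s$ and $\mu$ converge to those of~$K$.
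\end{lemma}

\begin{proof}
The interior of $\breve K$ is nonempty and lies in an open halfspace. Long initial segments of a dense sequence in it therefore generate regular polyhedral cones, and the polars of these cones decrease to~$K$.

By compactness, a subspace that meets every cone of a decreasing sequence nontrivially also meets $K$ nontrivially. So the $P_j$ converge, and with them the $V_j$ and~$s$. The nearest point maps converge pointwise, so $\mu$ converges by dominated convergence.
\end{proof}

\section{Deriving the complexity bounds}\label{se:derive}

In this section we assume Theorem~\ref{thm:step}. We put $K:=\breve C$ and $V:=V_m(K)>0$, so that $\Lambda=mV^2\le m/4$.

\subsection{From algorithms to sequences of cones}

We reveal $A$ in steps. After $i$ steps we know orthonormal vectors $u_1,\ldots,u_i$, vectors $r_1,\ldots,r_i$, a subspace $E_i$ of dimension greater than $m-i$, and a pointed cone $K_i\subseteq E_i$. The matrix $A_i:=A-\sum_{l\le i}u_lr_l^T$ has the following properties.
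\begin{enumerate}
\item[(a)] It vanishes on $E_i^\perp$. Given the past, it is a standard Gaussian map $E_i\to\{u_1,\ldots,u_i\}^\perp$.
\item[(b)] The system \eqref{eq:P} is solvable if and only if $\ker A_i\cap K_i\ne\{0\}$.
\end{enumerate}
Initially $E_0=\IR^n$ and $K_0=K$. Two kinds of steps preserve these properties.

A \emph{column step} applies the construction of Section~\ref{se:step} to $A_i$, $K_i$ and a unit vector $v\in E_i$. It sets $E_{i+1}=E_i\cap v^\perp$ and $K_{i+1}=(K_i)_{r_{i+1}}$.

A \emph{row step} chooses a unit vector $u_{i+1}\perp u_1,\ldots,u_i$. It sets $r_{i+1}=A_i^Tu_{i+1}$, $E_{i+1}=E_i$ and $K_{i+1}=K_i\cap r_{i+1}^\perp$. Here $r_{i+1}$ is standard Gaussian in~$E_i$.

A column step costs two products. Conversely, a product $Ax$ is determined by the past and a column step in the direction $\Pi_{E_i}x$. Likewise, $A^T\eta$ is determined by the past and one row step. So we may assume that a $t$-query algorithm with $t<m$ performs exactly $t$ steps.

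By (a) and (b), the conditional probability that \eqref{eq:P} is solvable is the martingale
\[ p_i:=P_{m-i}(K_i). \]
We put $q_i:=\min\{p_i,1-p_i\}$. The best decision after $i$ steps is wrong with probability $\IE q_i$.

\subsection{Changing the number of equations}

\begin{lemma}\label{le:change}
Consider an algorithm with $t\le m/2$ steps, a stopping time $S\le t$, and an integer $j$ with $|j|\le m/4$. Put $Z:=P_{m+j-S}(K_S)$ and $z:=P_{m+j}(K)$. Then
\[
 \big|\sqrt{\IE Z}-\sqrt z\,\big|+\big|\sqrt{\IE(1-Z)}-\sqrt{1-z}\,\big|\lesssim|j|\sqrt{t/m}.
\]
\end{lemma}

\begin{proof}
In a column step, $u_{i+1}$ is uniform on a known sphere and independent of $r_{i+1}$. We may therefore regard the $u_i$ as part of the internal randomness of the algorithm. The algorithm then becomes a randomized rule that selects the kind of step, and the direction~$v$, from $r_1,\ldots,r_i$.

We can run this same rule on a Gaussian matrix with $m+j$ rows. Let $\pi$ and $\pi'$ be the laws of the two runs. Under $\pi'$ the sequence $P_{m+j-i}(K_i)$ is a martingale, so $\int Z\,d\pi'=z$.

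The transition laws of the two runs differ only in the column steps, where $\rho$ has the law $\chi_k$ or $\chi_{k+j}$, with $k=m-i$. With $\gamma(a):=\ln\Gamma(a/2)$, the relative entropy of these two laws is $\gamma(k+j)-\gamma(k)-j\gamma'(k)$. This is $\lesssim j^2/m$, because $\gamma''(a)\lesssim1/a$ for $a\ge1$ and $k,k+j\ge m/4+1$. By the chain rule, the relative entropy of $\pi$ with respect to $\pi'$ is $\lesssim j^2t/m$. The relative entropy bounds $\int(\sqrt{d\pi}-\sqrt{d\pi'})^2$. As $0\le Z\le1$, the claim follows from the triangle inequality in~$L^2$.
\end{proof}

\subsection{Proof of the upper bound}\label{se:upper}

For $m\ge2$, apply Theorem~\ref{thm:step}(2) with $v=\mu(K)/\|\mu(K)\|$. Since $I\le p_0(1-p_0)\le q_0$, we get $q_0\lesssim V^{2/3}+(\Lambda q_0)^{1/4}$. Hence
\begin{equation}\label{eq:q0}
 \err_0(C,m)=q_0\lesssim\Lambda^{1/3}.
\end{equation}
This also holds for $m=1$. Indeed, if $V_1$ is small and $q_0>0$, we need only bound $q_0$ by a multiple of $V_1$. Such a bound follows for polyhedral cones from Proposition~\ref{pro:surf} and the Gaussian isoperimetric inequality, and in general from Lemma~\ref{le:approx}.

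Inequality \eqref{eq:q0} settles the case $t=1$, and $\err_t=0$ for $t\ge m$. So let $2\le t<m$, and put $T:=\lfloor t/2\rfloor$ and $\veps:=(\Lambda/T)^{1/3}$. We perform $T$ column steps in the directions $\mu(K_i)/\|\mu(K_i)\|$. If $K_i=\{0\}$, then $q_i=0$ and the direction is arbitrary.

Let $I_i$ be the conditional variance of $p_{i+1}$ given the first $i$ steps, and put $e_i:=\IE[p_i(1-p_i)]$. Then $e_i\le\IE q_i\le2e_i$ and $e_i-e_{i+1}=\IE I_i$. For $i<T$, Theorem~\ref{thm:step}(2) gives
\begin{equation}\label{eq:pointwise}
 q_i\lesssim V_{m-i}(K_i)^{2/3}+m^{1/4}\,V_{m-i}(K_i)^{1/2}\,I_i^{1/4}.
\end{equation}
Since $i\le m/2$, Theorem~\ref{thm:step}(1) gives $\IE V_{m-i}(K_i)\lesssim V$. We take expectations in \eqref{eq:pointwise} and use H\"older's inequality. As $V^{2/3}=(\Lambda/m)^{1/3}\le\veps$, we obtain
\begin{equation}\label{eq:recursion}
 e_i\le c\veps+c\big(\Lambda(e_i-e_{i+1})\big)^{1/4}\qquad(i<T).
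\end{equation}
Suppose that $e_T>2c\veps$. The sequence $(e_i)$ is nonincreasing, so \eqref{eq:recursion} yields $e_i-e_{i+1}\gtrsim e_i^4/\Lambda$ for all $i<T$. Therefore
\[
 e_{i+1}^{-3}-e_i^{-3}\ge3(e_i-e_{i+1})e_i^{-4}\gtrsim1/\Lambda .
\]
Summation gives $e_T\lesssim(\Lambda/T)^{1/3}$. In either case $\err_t\le2e_T\lesssim\veps$. \qed

\subsection{Proof of the lower bound}

Put $\theta:=(t/\Lambda)^{1/3}$. We may assume $\theta\le1/8$, so that $t\le m/4$. Let $j:=\lceil\theta^{-1/2}/V\rceil$ and $B:=4j$. Then
\[
 (jV)^{-4}\le\theta^2,\qquad j^2t/m\le4\theta^2,\qquad j\le m/4,\qquad s(K)\le1/V<B .
\]
Consider any algorithm with $t$ steps. Let $S$ be the first $i$ with $s(K_i)\ge B$, or $S=t$ if there is none. Let $\mathcal B$ be the event $s(K_S)\ge B$.

On $\mathcal B$ we have $P_{m-j-S}(K_S)-P_{m+j-S}(K_S)\le\frac12$ by Lemma~\ref{le:spread}(3). Using Lemma~\ref{le:change} and then Lemma~\ref{le:spread}(3) again, we get
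\begin{align*}
 \tfrac12\Prob\mathcal B&\le\IE\big[1-P_{m-j-S}(K_S)\big]+\IE P_{m+j-S}(K_S)\\
 &\lesssim1-P_{m-j}(K)+P_{m+j}(K)+j^2t/m\;\lesssim\;\theta^2 .
\end{align*}

Now let $i<S$. We claim that the conditional variance of $p_{i+1}$ is
\[ \lesssim B^2/m+\Prob[\,s(K_{i+1})\ge B\mid\text{past}\,]. \]
For a column step this is Theorem~\ref{thm:step}(3). For a row step, write $A_i$ in an orthonormal basis of its target space that starts with $u_{i+1}$. The conditional expectations of the centered indicator of solvability, given one of the $m-i$ independent rows, are orthogonal and have equal norms. By Bessel's inequality, each has variance at most $1/(m-i)$.

The events $\{i<S,\ s(K_{i+1})\ge B\}$ are disjoint and contained in~$\mathcal B$. Summing over $i$, we find
\[ \IE(p_S-p_0)^2\lesssim tB^2/m+\Prob\mathcal B\lesssim\theta^2 . \]
Since $p_t=p_S$ outside $\mathcal B$, it follows that $\IE|p_t-p_0|\lesssim\theta$. The error probability of the algorithm is at least $\IE q_t\ge q_0-\IE|p_t-p_0|$. This completes the proof of Theorem~\ref{thm:main}. \qed

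\section{Geometry of the set of ill-posed inputs}\label{se:sigma}

It remains to prove Theorem~\ref{thm:step}. In this section $K\subseteq\IR^n$ is a regular polyhedral cone, $1\le m<n$, and
\[ \mcP=\mcP(K):=\{A\in\IR^{m\times n}\mid\ker A\cap K\ne\{0\}\}. \]
This set is closed and semialgebraic.

\subsection{The boundary and its normal}

For a face $F$ of $K$ let $N_F:=\breve K\cap F^\perp$. If $\dim F=m$, let $\Sigma_F$ be the set of all $A$ such that $A|_{\lin F}$ has rank $m-1$ and there are unit vectors $x$ and $\eta$ with
\[ x\in\relint F,\qquad Ax=0,\qquad y:=A^T\eta\in\relint N_F . \]
Let $\Sigma=\Sigma(K)$ be the union of the $\Sigma_F$. For $A\in\Sigma_F$ we have $K\cap y^\perp=F$, and hence $K\cap\ker A=\IR_+x$. So $A$ determines $F$ and~$x$. The rank condition determines $\eta$ up to sign, and the sign is fixed because $N_F$ is pointed and nonzero. We regard $x,\eta,y$ as functions on~$\Sigma$.

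\begin{lemma}\label{le:boundary}
The set $\Sigma$ is a smooth hypersurface contained in $\partial\mcP$, and $\partial\mcP\setminus\Sigma$ has codimension at least two in $\IR^{m\times n}$. Near each point of $\Sigma$, the set $\mcP$ lies on one side of $\Sigma$, and its inner unit normal is $\eta x^T$.
\end{lemma}

\begin{proof}
Let $A\in\partial\mcP$. The image under $A$ of a compact base of $K$ contains the origin, but not in its interior. So there are unit vectors $x\in K\cap\ker A$ and $\eta$ with $y=A^T\eta\in\breve K$. Let $F$ be the face with $x\in\relint F$, and put $F':=K\cap y^\perp\supseteq F$. Then $y\in\relint N_{F'}$.

Let $k=\dim F$ and $l=\dim F'$. The conditions $Ax=0$ and $\eta^TA|_{\lin F'}=0$ are $m+l-1$ independent linear equations for~$A$, while $(x,\eta)$ has $k+m-2$ degrees of freedom. The matrices belonging to the pair $(F,F')$ thus have codimension at least $l-k+1$. So outside a set of codimension two we have $F=F'$.

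In that case the $m\times k$ matrix $A|_{\lin F}$ has rank less than $\min\{m,k\}$. The matrices of rank $a$ have codimension $(m-a)(k-a)$. So outside a set of codimension two we have $k=m$ and rank $m-1$, that is, $A\in\Sigma_F$.

Now let $A\in\Sigma_F$ and $L:=\lin F\cap x^\perp$. For $A'$ near $A$, let $\eta'$ be the unit normal of $A'L$ near~$\eta$. Let $x'\in x+L$ be the unique point with $A'x'=\lambda\eta'$ for some $\lambda\in\IR$. Then $x'\in\relint F$, and $\lambda$ is a smooth function of $A'$ whose gradient at $A$ is $\eta x^T$. If $\lambda=0$, then $A'\in\Sigma_F$.

Suppose $\lambda>0$. Fix $e\in\operatorname{int}K$. As $\ip\eta{Ae}<0$, we can write $A'e=-\beta\eta'+A'b$, where $b\in L$ is bounded and $\beta>0$ is bounded away from zero. Then $x'+\frac\lambda\beta(e-b)$ is a nonzero point of $K\cap\ker A'$. So $A'\in\mcP$.

Suppose $\lambda<0$. Fix $w\in\lin F$ whose inner product with every point of $F\setminus0$ is negative. As $A'|_{\lin F}$ is invertible, there is $\eta''$ with $\Pi_{\lin F}A'^T\eta''=w$. When $A'\to A$, the component of $\eta''$ in $A'L$ stays bounded, while $\ip{\eta''}{\eta'}=\ip w{x'}/\lambda\to+\infty$. So $\eta''/\|\eta''\|$ is close to~$\eta$. It follows that $A'^T\eta''$ is negative on all extreme rays of~$K$: by construction on those in $F$, and by continuity on the others. Hence $A'\notin\mcP$.
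\end{proof}

\subsection{The surface measure}

Let $\sigma$ be the Gaussian surface measure on~$\Sigma$. Put $X:=\Pi_K(g)$ and $Y:=\Pi_{\breve K}(g)=g-X$. Both are $1$-Lipschitz functions of~$g$, with means $\mu$ and~$-\mu$. The next formula is a counterpart, for Gaussian matrices, of the descriptions of touching subspaces in \cite{Gl} and \cite[Sec.~4]{AB}. We write $\IE[\,\cdot\,;\mathcal E]$ for the expectation restricted to an event~$\mathcal E$.

\begin{proposition}\label{pro:surf}
For every Borel function $\psi\ge0$,
\[ \int_\Sigma\psi(x,y)\,d\sigma=2\bar\chi_m\,\IE\big[\psi(X/\|X\|,Y);\,\bV=m\big]. \]
In particular, $\sigma(\Sigma)=2\bar\chi_mV_m(K)$.
\end{proposition}

\begin{proof}
Fix an $m$-dimensional face $F$. We parameterize $\Sigma_F$ by the unit vector $x\in F$ and by the restrictions $M:=A|_{\lin F\cap x^\perp}$ and $M':=A|_{F^\perp}$. Moving $x$ in a direction $b$ changes $A$ by $-Mb\,x^T$, modulo matrices that vanish on~$x$. So the Jacobian of the parameterization is $J:=\det(M^TM)^{1/2}$. For any Borel function $\Psi\ge0$ we obtain
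\begin{equation}\label{eq:param}
 \int_{\Sigma_F}\Psi\,d\sigma=(2\pi)^{-m/2}\int_{F\cap S^{n-1}}\IE\Big[J\sum_{\pm\eta}1_{N_F}(y)\,\Psi\Big]\,dx .
\end{equation}
Here $M$ and $M'$ are independent and standard Gaussian, and $\pm\eta$ are the two unit normals of the image of~$M$. Given $M$, the vector $y=M'^T\eta$ is standard Gaussian in~$F^\perp$.

The variable $J$ is a product of independent variables $\chi_2,\ldots,\chi_m$. Hence $\IE J=2^{(m-1)/2}\Gamma(\frac{m+1}2)$, and $(2\pi)^{-m/2}\operatorname{vol}(S^{m-1})\,\IE J=\bar\chi_m$.

Finally, $X\in\relint F$ holds exactly when the components of $g$ in $\lin F$ and $F^\perp$ lie in $\relint F$ and $N_F$. These independent components then equal $X$ and~$Y$. Summing \eqref{eq:param} over $F$ proves the claim.
\end{proof}

The last paragraph also shows that, given $\bV=m$, the length $\|X\|$ has the law $\chi_m$ and is independent of $(X/\|X\|,Y)$.

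\begin{corollary}\label{cor:moments}
For every unit vector $a$,
\[
 \int_\Sigma|\ip xa|\,d\sigma\lesssim1,\qquad\int_\Sigma\ip xa^2d\sigma\lesssim\frac{s(K)}{\sqrt m},\qquad\int_\Sigma\ip ya^2d\sigma\lesssim s(K)\sqrt m .
\]
\end{corollary}

\begin{proof}
We have $\Var\ip Xa\le1$. So Lemma~\ref{le:spread} gives, for $k=1,2$,
\[ \IE[\,|\ip Xa|^k;\bV=m\,]\lesssim\|\mu\|^kV_m+1\lesssim s^{k-1}. \]
The same holds for~$Y$. Now apply Proposition~\ref{pro:surf} and the independence just noted.
\end{proof}

From now on fix a unit vector $v$, and put
\[
 \Sigma_0:=\big\{A\in\Sigma\;\big|\;|\ip xv|\le\tfrac12,\ \ |\ip yv|\le\tfrac14\sqrt m\le\|\Pi_{\eta^\perp}Av\|\big\}.
\]

\begin{lemma}\label{le:tail}
If $\|\mu(K)\|\le\sqrt m/8$, then $\sigma(\Sigma\setminus\Sigma_0)\lesssim1/m$.
\end{lemma}

\begin{proof}
By \eqref{eq:conc}, each of the events
\[
 \{|\ip Xv|>\sqrt m/4\},\qquad\{|\ip Yv|>\sqrt m/4\},\qquad\{\bV=m,\ \|X\|<\sqrt m/2\}
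\]
has probability $\lesssim e^{-cm}$. By Proposition~\ref{pro:surf}, the conditions on $\ip xv$ and $\ip yv$ therefore fail only on a set of measure $\lesssim\sqrt m\,e^{-cm}$.

For the last condition we use \eqref{eq:param}. Fix $F$ and $x$ with $|\ip xv|\le\frac12$, and let $\mathcal E$ be the event $\|\Pi_{\eta^\perp}Av\|<\sqrt m/4$. We have $\|\Pi_{\eta^\perp}Av\|^2=\|Av\|^2-\ip yv^2$. For Gaussian $M,M'$, the first term has the law $(1-\ip xv^2)\chi_m^2$, and $\ip yv$ is centered Gaussian with variance at most one. So $\Prob\mathcal E\lesssim e^{-cm}$.

Given $M$, the vector $y$ is independent of $\Pi_{\eta^\perp}M'$, and hence of~$\mathcal E$. Moreover, $\IE J^2/(\IE J)^2\le\prod_{k=2}^m\frac k{k-1}=m$, so $\IE[J;\mathcal E]\le\IE J\cdot\sqrt{m\Prob\mathcal E}$. Summing \eqref{eq:param} over $F$, we see that the remaining part of $\Sigma\setminus\Sigma_0$ has measure $\lesssim\sigma(\Sigma)\sqrt m\,e^{-cm/2}\lesssim1/m$.
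\end{proof}

\subsection{Slicing along a query}

Let $m\ge2$ and write $A=ur^T+G$ as in Section~\ref{se:step}. Almost surely $r\notin\pm\partial\breve K$, so $K_r$ is either a regular polyhedral cone in $v^\perp$ or~$\{0\}$. Let $\sigma_r$ be the Gaussian surface measure of $\Sigma(K_r)$ in the space of maps $G\colon v^\perp\to u^\perp$, with $\sigma_r=0$ if $K_r=\{0\}$. For $G\in\Sigma(K_r)$ let $x_r$ be the unit vector in $K_r\cap\ker G$.

\begin{lemma}\label{le:slice}
For every Borel function $\Psi\ge0$ on $\Sigma$,
\[
 \int_\Sigma\Psi\,\|\Pi_{u^\perp}\eta\|\,\|\Pi_{v^\perp}x\|\,d\sigma=\IE_{u,r}\int_{\Sigma(K_r)}\Psi(ur^T+G)\,d\sigma_r(G).
\]
On the right-hand side, $x_r=\Pi_{v^\perp}x/\|\Pi_{v^\perp}x\|$ almost everywhere.
\end{lemma}

\begin{proof}
Apply \eqref{eq:coarea} twice. First fix $Av$, which projects the normal $\eta x^T$ to $\eta(\Pi_{v^\perp}x)^T$. Then fix $g=\Pi_{v^\perp}A^Tu$, which projects it further to $(\Pi_{u^\perp}\eta)(\Pi_{v^\perp}x)^T$. This gives the formula with the slice of $\Sigma$ in place of $\Sigma(K_r)$.

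By \eqref{eq:reduce}, the slice of $\mcP(K)$ is $\mcP(K_r)$. Almost every slice meets $\partial\mcP\setminus\Sigma$ in codimension at least two, and by Sard's lemma almost every slice is transversal to~$\Sigma$. For such a slice, Lemma~\ref{le:boundary} shows that the slice of $\Sigma$ and the set $\Sigma(K_r)$ both agree with $\partial\mcP(K_r)$ up to codimension two. The last claim holds because $\Pi_{v^\perp}x\in K_r\cap\ker G$.
\end{proof}

\section{Proof of the one-query estimates}\label{se:proofstep}

We now prove Theorem~\ref{thm:step}. The case $K=\{0\}$ is trivial. If cones $K^l$ decrease to $K$, then the cones $(K^l)_r$ decrease to~$K_r$. The hypotheses of (2) and~(3) are strict inequalities, and $\limsup_l\Prob[s((K^l)_r)\ge B]\le\Prob[s(K_r)\ge B]$. By Lemma~\ref{le:approx} and dominated convergence, we may therefore assume that $K$ is regular and polyhedral.

We write $f:=1_\mcP(A)$, so that $h(r)=\IE[f\mid r]$. Part~(1) is Lemma~\ref{le:slice} with $\Psi=1$, combined with Proposition~\ref{pro:surf}.

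\subsection{The mean direction is informative}

We prove part~(2). Apply \eqref{eq:GG} to the field $Z(A)=Avv^T$, whose divergence is~$m$. With Lemma~\ref{le:boundary} and Proposition~\ref{pro:surf} this gives the identity
\begin{equation}\label{eq:cov}
 \Cov(f,\|Av\|^2)=\int_\Sigma\ip xv\ip yv\,d\sigma=2\,\IE\big[\ip Xv\ip Yv;\,\bV=m\big].
\end{equation}
The variable $\|Av\|^2=\rho^2$ is a function of $r$ and has variance $2m$. So the left-hand side has absolute value at most $\sqrt{2mI}$.

Put $\alpha:=\ip\mu v$ and $V:=V_m(K)$. By Lemma~\ref{le:spread} and the hypothesis, $q\lesssim(1+\alpha)V$. Write $\ip Xv=\alpha+\zeta$ and $\ip Yv=-\alpha+\zeta'$. By \eqref{eq:conc}, the third absolute moments of $\zeta$ and $\zeta'$ are bounded by a universal constant. H\"older's inequality and \eqref{eq:cov} therefore give
\[ \sqrt{2mI}\;\ge\;2\alpha^2V-c\,\alpha V^{2/3}-c\,V^{1/3}. \]
Let $c'\ge1$ be a sufficiently large constant. If $\alpha\ge c'V^{-1/3}$, the right-hand side is at least $\alpha^2V$, and so $q\lesssim\alpha V\le(2mV^2I)^{1/4}$. Otherwise $q\lesssim V^{2/3}$. \qed

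\subsection{No direction is much more informative}

We prove part~(3). Since $I\le1$, we may assume that $B^2/m$ is below a small universal constant. As $B>1$ and $\|\mu\|\lesssim B$, it follows that $m$ is large and $\|\mu\|\le\sqrt m/8$. Put
\[ H(\rho):=\IE[h\mid\rho],\qquad\vp:=h-H(\rho). \]
Then $I=\Var H+\IE\vp^2$. We bound the two terms separately.

\medskip\noindent\emph{The radial term.}
Let $w$ be the density of $\chi_m$, and let $\zeta$ be smooth with compact support in $(0,\infty)$. For $Z(A)=\zeta(\rho)Avv^T$ we have $\ip ZA-\dv Z=-(\rho\zeta w)'/w$. So \eqref{eq:GG} reads
\[ -\int_0^\infty H\,(\rho\zeta w)'\,d\rho=\int_\Sigma\zeta(\rho)\ip xv\ip yv\,d\sigma . \]
Hence $H$ has a version of locally bounded variation. By the Cauchy--Schwarz inequality and Corollary~\ref{cor:moments}, $\int\rho w\,|dH|\lesssim s(K)$. Since $\rho w(\rho)\gtrsim\sqrt m$ on $[\sqrt m-2,\sqrt m+2]$, the variation of $H$ on this interval is $\lesssim s(K)/\sqrt m$.

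To move the interval, we stretch the cone. For $\frac12\le\lambda\le2$ let $D:=\operatorname{id}+(\lambda-1)vv^T$. The function $H$ that belongs to the cone $DK$ is $\rho\mapsto H(\lambda\rho)$. The vectors $DX$ and $D^{-1}Y$ are orthogonal and lie in $DK$ and its polar, respectively. So $\Pi_{DK}(DX+D^{-1}Y)=DX$. As $\Pi_{DK}$ is $1$-Lipschitz,
\[ \|\Pi_{DK}(g)-X\|\le2|\ip Xv|+|\ip Yv| . \]
Taking expectations gives $\|\mu(DK)\|\lesssim1+\|\mu(K)\|$, and thus $s(DK)\lesssim B$.

It follows that the variation of $H$ on $[\lambda\sqrt m-1,\lambda\sqrt m+1]$ is $\lesssim B/\sqrt m$ for all these~$\lambda$. Consequently
\[
 |H(\rho)-H(\sqrt m)|\lesssim(1+|\rho-\sqrt m|)\,B/\sqrt m\qquad\text{for }\sqrt m/2\le\rho\le2\sqrt m .
\]
The other values of $\rho$ have probability $\lesssim e^{-cm}$. Therefore $\Var H\lesssim B^2/m$.

\medskip\noindent\emph{The tangential term.}
Let $\tilde\vp(\rho,g)$ be smooth, bounded by one, and compactly supported in $(0,\infty)\times v^\perp$. For each $\rho$, Lemma~\ref{le:OU} applied to $\tilde\vp(\rho,\cdot)$ yields a field $\xi=\xi(\rho,g)\in v^\perp$. Define $Z(A):=u\xi^T$. This field does not change $Av$, and
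\[ \ip ZA-\dv Z=\ip\xi g-\dv_g\xi=\tilde\vp-\IE[\tilde\vp\mid\rho]. \]
So \eqref{eq:GG} gives
\begin{equation}\label{eq:dual}
 \IE[\vp\tilde\vp]=\int_\Sigma\ip\eta u\ip\xi x\,d\sigma .
\end{equation}
As $\|\xi\|\le\pi/2$, the set $\Sigma\setminus\Sigma_0$ contributes $\lesssim1/m$, by Lemma~\ref{le:tail}. On $\Sigma_0$ we have
\[
 \kappa:=\frac{|\ip\eta u|}{\|\Pi_{u^\perp}\eta\|}=\frac{|\ip yv|}{\|\Pi_{\eta^\perp}Av\|}\le\min\Big\{1,\frac{4|\ip yv|}{\sqrt m}\Big\}.
\]
Put $\kappa:=0$ outside $\Sigma_0$. By Lemma~\ref{le:slice}, the contribution of $\Sigma_0$ to \eqref{eq:dual} is at most
\[ \IE_{u,r}\int\kappa\,|\ip\xi{x_r}|\,d\sigma_r . \]
The vector $\xi$ is constant on each slice, so Corollary~\ref{cor:moments} applies to it with the cone~$K_r$.

For the slices with $s(K_r)\ge B$ we use $\kappa\le1$ and the first bound of the corollary. They contribute $\lesssim\Prob[s(K_r)\ge B]$.

For the other slices we use the Cauchy--Schwarz inequality. By Lemma~\ref{le:slice}, Corollary~\ref{cor:moments} and Lemma~\ref{le:OU}, the squares of the two factors satisfy
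\begin{align*}
 \IE_{u,r}\int\kappa^2\,d\sigma_r&\le\frac{16}m\int_\Sigma\ip yv^2d\sigma\lesssim\frac B{\sqrt m},\\
 \IE_{u,r}\Big[\int\ip\xi{x_r}^2d\sigma_r\,;\,s(K_r)<B\Big]&\lesssim\frac B{\sqrt m}\,\IE\|\xi\|^2\le\frac B{\sqrt m}\,\IE\tilde\vp^2 .
\end{align*}
Since $|\vp|\le1$, we can let $\tilde\vp$ tend to $\vp$ in~$L^2$. We arrive at
\[ \IE\vp^2\lesssim\frac1m+\Prob[s(K_r)\ge B]+\frac B{\sqrt m}\,(\IE\vp^2)^{1/2}. \]
Hence $\IE\vp^2\lesssim B^2/m+\Prob[s(K_r)\ge B]$. This completes the proof of Theorem~\ref{thm:step}. \qed

\appendix

\section{Implementing the algorithm}

We prove Theorem~\ref{thm:time}, with the notation of Section~\ref{se:derive}. Note that $\Pi_K=\operatorname{id}-\Pi_C$ and $s(K)=s(C)$. Put $j:=\lfloor\veps\sqrt{m/T}\rfloor$. The hypotheses give
\[ m\ge16,\qquad T\le m/2,\qquad1\le j\le m/4,\qquad\Lambda\le\veps^3T,\qquad jV\le j/s(K)\le\veps . \]

The algorithm performs $T$ column steps, in the directions of estimates $\hat\mu_i$ of $\mu(K_i)$. It then computes an estimate $\hat\delta$ of $\delta(K_T)$ and answers ``solvable'' if and only if $\hat\delta>m-T$. We require that, given the past, each estimate has error less than $j$ with probability at least $1-\veps$.

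\subsection{The error probability}

If $\|\mu(K_i)\|\ge2j$, then with conditional probability at least $3/4$ the chosen direction satisfies the hypothesis of Theorem~\ref{thm:step}(2). So \eqref{eq:pointwise} remains true. Otherwise $q_i\lesssim jV_{m-i}(K_i)$ by Lemma~\ref{le:spread}, and this bound has expectation $\lesssim jV\le\veps$. Hence \eqref{eq:recursion} holds, and $\IE q_T\lesssim\veps$ follows as in Section~\ref{se:upper}.

Put $\Delta:=P_{m-T-j}(K_T)-P_{m-T+j}(K_T)$. By Lemmas~\ref{le:change} and~\ref{le:spread}(3),
\[ \IE\Delta\lesssim j/s(K)+j\sqrt{T/m}\lesssim\veps . \]
Suppose that $|\hat\delta-\delta(K_T)|<j$ and that the answer is ``solvable''. Then $m-T-j<\delta(K_T)$, so $p_T+\Delta\ge P_{m-T-j}(K_T)\gtrsim1$ by Lemma~\ref{le:spread}(4). The conditional error probability is $1-p_T$. If $p_T\ge\frac12$, this equals~$q_T$. If $p_T<\frac12$, it is at most $1\lesssim q_T+\Delta$. The other answer is symmetric. So the error probability is $\lesssim\veps+\IE q_T+\IE\Delta\lesssim\veps$.

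\subsection{Computing the estimates}

We have $\IE\|\Pi_{K_i}(g)\|^2\le n$, and $\Var\|\Pi_{K_i}(g)\|^2\le4n$ by the Poincar\'e inequality. So averages over $O(n/(\veps j^2))=O(nT/(m\veps^3))$ samples are accurate enough. By Markov's inequality this remains true if each projection is computed with error $c\veps\|g\|/n$, for a small constant~$c$. It remains to compute one such projection, for $\|g\|=1$, with $(T\ln n/\veps)^{O(1)}$ evaluations of~$\Pi_K$.

We use the ellipsoid method \cite[Thm.~4.3.13]{GLS}. It minimizes an $L$-Lipschitz convex function on a cube of side at most $L$ in $\IR^d$ to within~$1/L$. It needs $(d\ln L)^{O(1)}$ operations and function values, each value being required to $(d\ln L)^{O(1)}$ digits.

Let $U$ be the span of the first $i$ directions and $R:=\lin\{r_1,\ldots,r_i\}$. Then $K_i=\Pi_{U^\perp}(K\cap R^\perp)$. The inverse of $\Pi_{U^\perp}\colon R^\perp\to U^\perp$ has norm at most $\prod_{l\le i}\|r_l\|/\rho_l$. Put
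\[ \alpha:=\min\{\|\Pi_K(b)\|\mid b\in R,\ \|b\|=1\}. \]
By minimizing $\|\Pi_K(b)\|=\dist(b,C)$ over the $2i$ facets of a cube in~$R$, we can certify either $\alpha\le\veps/n^2$ or $\alpha\ge\veps/(3n^2\sqrt T)$. In the first case, and also if $\|r_i\|>n\rho_i$, we stop and answer ``not solvable''.

Compared with continuing with exact projections, stopping adds only $O(\veps)$ to the error probability. Indeed, $\IE[\|r_i\|^2/\rho_i^2]\lesssim n/m$, so the second reason for stopping has total probability $\lesssim T/(mn)\le\veps$. If $\alpha\le\veps/n^2$, then a plane rotation by the angle $\arcsin\alpha$ makes the row space of $A$ meet $C\setminus0$. If \eqref{eq:P} is solvable, this rotation passes through an ill-posed subspace, so $\CG(A)\ge n^2/(4\veps)$. By \eqref{eq:AB}, this has probability $O(\veps)$.

If we have not stopped, we use the identities
\begin{align*}
 \dist(g,K_i)^2&=\min_{a\in U}\ \dist(g+a,K\cap R^\perp)^2\qquad(g\in U^\perp),\\
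 \dist(z,K\cap R^\perp)^2&=\|z\|^2-\min_{b\in R}\|\Pi_K(z+b)\|^2 .
\end{align*}
The second holds because the polar of $K\cap R^\perp$ is $C+R$. Both are convex problems in at most $T$ variables, with minimizers satisfying $\|a\|\le n^T$ and $\|b\|\le2\|z\|/\alpha$. Nested use of the ellipsoid method therefore finds a point $a$, and then a point $b$ for $z=g+a$, whose values are optimal to within~$\beta^2$. This takes $(T\ln(n/\veps\beta))^{O(1)}$ evaluations of~$\Pi_K$.

The point $\Pi_K(z+b)$ lies in the convex set $z+R-C$, whose point of least norm is $x^*:=\Pi_{K\cap R^\perp}(z)$. So it is within $\beta$ of~$x^*$. Likewise $\Pi_{U^\perp}x^*$ lies in $K_i$, and its squared distance from $g$ is at most $\dist(g,K_i)^2+\beta^2$. So it is within $\beta$ of $\Pi_{K_i}(g)$. Hence $\Pi_{U^\perp}\Pi_K(z+b)$ is within $2\beta$ of $\Pi_{K_i}(g)$, and we take $\beta=c\veps/(2n)$. All remaining work is linear algebra with $O(T)$ vectors in~$\IR^n$. \qed

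\end{document}
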